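# Combinatorial Allocation Bandits in One Pass: The Optimal Dependence on the Slope of the Link

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized linear bandit predicts feedback through a monotone link function, and its regret bounds usually contain the inverse of the smallest slope $\kappa_\mu$ of that link. With few arms and unlimited resources, this factor can be removed. We determine how far it can be removed by one-pass algorithms, which keep only a small summary of the past. We work with Combinatorial Allocation Bandits, where $N$ users are assigned to $K$ arms in each of $T$ rounds. The case $N=1$ is the ordinary generalized linear contextual bandit. For $K\le1/\kappa_\mu$ and a sufficiently long horizon, the optimal one-pass regret is
$$\min\Big\{\sqrt{KNT/\kappa_\mu},\ (KNT)^{2/3}\Big\},$$
up to factors polynomial in the dimension $d$ and in $\log(NT)$. Our algorithms run in polynomial time, store $\tilde O(d^2)$ bits, accept any approximate optimization oracle, and need no self-concordance. In particular, they improve the best efficient $\kappa_\mu$-free rate we know of from $T^{3/4}$ to $T^{2/3}$. The matching lower bound is unconditional and holds for Bernoulli feedback and i.i.d. contexts. It shows that $\kappa_\mu$-free $\sqrt T$ regret requires memory polynomial in $T$, even in polylogarithmic dimension.

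## 1 Introduction

Generalized linear bandits are a standard model for sequential decisions with clicks or matches as feedback (Filippi et al., 2010; Li et al., 2017). The mean feedback for a feature vector $x$ is $\mu(x^\top\theta^*)$, where the link $\mu$ is known and monotone. Shibukawa et al. (2026) brought this model to matching platforms through Combinatorial Allocation Bandits (CAB). There, many users are assigned at once, and each arm values its expected number of matches through a concave function.

Two costs recur in this literature. The first is a factor $1/\kappa_\mu$ in the regret, where $\kappa_\mu$ is the smallest slope of $\mu$. It is exponentially large for sigmoidal links and infinite for links with a flat part. The second is the cost of storing and refitting all past observations, which one-pass algorithms avoid. Shibukawa et al. give a one-pass algorithm under self-concordance, and they list a better dependence on $\kappa_\mu$ as their first open direction.

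Both costs have been reduced when the feedback follows the canonical exponential family of a self-concordant link (Faury et al., 2020; Zhang et al., 2025). In such a family the variance equals the slope, so the noise vanishes wherever the link is flat. This property is fragile. It already fails for binary matches if poorly suited pairs match at some positive baseline rate.

Without it, the known bounds are far apart, even for $N=1$. Foster and Rakhlin (2020) obtain $\tilde O(\sqrt{dKT})$ with unlimited resources. Their efficient methods give $\tilde O(\kappa_\mu^{-1}\sqrt{dKT})$ or $O(\sqrt K\,T^{3/4})$. We ask which rate is optimal for one-pass learning.

### 1.1 Our contributions

First, we give a polynomial-time one-pass algorithm with approximate regret $\tilde O((dKNT)^{2/3}+d^2KN)$ for every monotone Lipschitz link (Theorem 1). The bound does not contain $\kappa_\mu$, and it is only logarithmic in the Lipschitz constant. For concave links, the same estimator gives $\sqrt T$ regret that depends on neither $\kappa_\mu$ nor $K$ (Theorem 2).

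Second, we give a one-pass algorithm with approximate regret $\tilde O(\sqrt{dKNT/\kappa_\mu}+dN/\kappa_\mu)$ (Theorem 3). Its randomized exploration works with any approximate optimization oracle.

Third, we prove that the better of these two rates is optimal in $\kappa_\mu$, $K$, $N$ and $T$ simultaneously (Theorem 4 and Corollary 5). The lower bound places no limit on computation.

The table lists leading terms for general monotone links, omitting $d$ and logarithms.

| Method | One pass | Regret |
|---|---|---|
| CAB-UCB (Shibukawa et al., 2026) | no | $\kappa_\mu^{-1}\sqrt{NT}$ |
| Foster and Rakhlin (2020), exponential weights, $N=1$ | no | $\sqrt{KT}$ |
| Jun et al. (2017), $N=1$ | yes | $\kappa_\mu^{-1}\sqrt T$ |
| Foster and Rakhlin (2020), GLMtron, $N=1$ | yes | $\sqrt K\,T^{3/4}$ |
| Theorems 1 and 3 | yes | $\min\{\sqrt{KNT/\kappa_\mu},(KNT)^{2/3}\}$ |
| Theorem 4 (lower bound, $K\le 1/\kappa_\mu$) | yes | $\min\{\sqrt{KNT/\kappa_\mu},(KNT)^{2/3}\}$ |

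Our bounds are not tight in $d$. The lower bound uses a non-canonical link, so it does not apply when the feedback is known to be canonical. Appendix B discusses related work and the origins of our tools.

### 1.2 Technical challenges

An online Newton method shrinks its confidence ellipsoid at a rate justified by the slope of $\mu$. When $\kappa_\mu=0$, the slope at the current estimate says nothing about the slope at $\theta^*$. We instead measure how much $\mu$ rises over a window around the estimated index, and we predict the middle of that rise. If the true index lies outside the window, monotonicity makes the expected residual point toward it. If it lies inside, the prediction error is at most half the rise, and we charge it to the volume of the ellipsoid.

For the lower bound, the difficulty is that the learner sees the contexts before choosing which ones to observe. We hide a rare set of good contexts, of probability about $p$. One observation carries information of order $p$ about this set. We show that a small memory retains only about $p^2$ per observation, however the observations are selected. The reason is that the likelihood ratio of a block of observations, viewed as a vector indexed by the hidden parameter, has small variance in every fixed direction.

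## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The unit ball of $\mathbb R^d$ is $\Theta$, and $\Pi$ is the set of maps $[N]\to[K]$. The notation $\tilde O$ hides powers of $\log(dL_\mu NT)$.

### 2.1 Generalized linear models

The link $\mu:[-1,1]\to[0,1]$ is known and satisfies
$$\kappa_\mu(z'-z)\le\mu(z')-\mu(z)\le L_\mu(z'-z)\qquad(z\le z'),$$
where $\kappa_\mu\ge0$ and $L_\mu\ge1$. Necessarily $\kappa_\mu\le1/2$. We extend $\mu$ to $\mathbb R$ by its values at $\pm1$.

The feedback for $x\in\Theta$ lies in $[0,1]$ and has mean $\mu(x^\top\theta^*)$, where $\theta^*\in\Theta$ is unknown. A larger bound on $\|\theta^*\|$ can be absorbed into $L_\mu$. As in Filippi et al. (2010), nothing else is assumed about the feedback distribution.

### 2.2 Submodular welfare problem

Let $r:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be concave, nondecreasing and $L_r$-Lipschitz. For weights $w\in[0,1]^{N\times K}$, define
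$$f(\pi;w)=\sum_{a\in[K]}r\Big(\sum_{i\in\pi^{-1}(a)}w(i,a)\Big).$$
Reassigning one user lowers $f$ by at most $L_r$. Moreover,
$$f(\pi;w)-f(\pi;w')\le L_r\sum_{i}\big(w(i,\pi(i))-w'(i,\pi(i))\big)_+.\tag{1}$$

An *$\alpha$-approximate oracle* takes $w$ and returns a possibly random $\pi$ with $\mathbb Ef(\pi;w)\ge\alpha\max_{\pi'}f(\pi';w)$. Maximizing $f$ is a submodular welfare problem, so a polynomial-time oracle exists for every fixed $\alpha<1-1/e$ (Vondrák, 2008). If $N=1$ or $r$ is linear, then $\alpha=1$ is immediate.

## 3 Combinatorial allocation bandits with bounded memory

### 3.1 Problem setting

In round $t\in[T]$, the learner sees features $\phi_t(i,a)\in\Theta$ for all users $i$ and arms $a$, and chooses $\pi_t\in\Pi$. It then receives conditionally independent feedback $y_t(i)$ for the features $x_t(i)=\phi_t(i,\pi_t(i))$. With $w_t^*(i,a)=\mu(\phi_t(i,a)^\top\theta^*)$, the approximate regret is
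$$\mathcal R_T^\alpha=\sum_{t=1}^T\Big(\alpha\max_{\pi\in\Pi}f(\pi;w_t^*)-f(\pi_t;w_t^*)\Big).$$
We write $\mathcal R_T=\mathcal R_T^1$. Our upper bounds allow the features to depend on the past.

An *$M$-bit learner* carries a state in $\{0,1\}^M$ from one round to the next. Its allocation is a function of the state and the current features. Its next state is a function of these and the current feedback. Both functions may depend on $t$ and on a random seed that is stored for free. Time and memory within a round are unrestricted. By *one-pass* we mean $M=\mathrm{poly}(d,\log(L_\mu NT))$.

## 4 Algorithm and theoretical results

Throughout, let $H=2L_\mu NT$ and $\lambda=3\log H$.

### 4.1 One-pass update

Our algorithms store only a pair $(\theta_t,V_t)$, starting from $(0,I)$. Given a matrix $G_t\succeq0$ and a vector $g_t$, they take the projected Newton step
$$V'=V_t+G_t,\qquad\theta'=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_t-V'^{-1}g_t\big\|_{V'}.\tag{2}$$
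They then round to a pair with $\theta_{t+1}\in\Theta$, $\|\theta_{t+1}-\theta'\|\le H^{-6}$ and $V'\preceq V_{t+1}\preceq V'+H^{-6}I$. To do so, round all entries toward zero on a grid of mesh $H^{-6}/(2d)$, and add $H^{-6}I/2$ to the matrix. We will have $\|V_t\|\le H^3$, so the state occupies $O(d^2\log(dH))$ bits.

### 4.2 Window algorithm

For a feature $x$, define the center $c_t(x)=x^\top\theta_t$ and the width $s_t(x)=\|x\|_{V_t^{-1}}$. The prediction and the half-rise are
$$\hat\mu_t=\frac{\mu(c_t+s_t)+\mu(c_t-s_t)}2,\qquad o_t=\frac{\mu(c_t+s_t)-\mu(c_t-s_t)}2.$$

The *window update* learns from a set $I_t$ of users chosen before the feedback. Its parameters are a bound $\bar N$ on $|I_t|$ and a sample budget $n$. Set
$$\beta=32d\lambda,\qquad\eta=\min\Big\{\frac1{4\bar N},\ \frac{\beta}{8\sqrt{n\lambda}}\Big\}.$$
Let a subscript $i$ denote the value for user $i$ at the feature $x_t(i)$, and let $I_t^+=\{i\in I_t:s_i\ge1/H\}$. The update applies (2) with
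$$G_t=\frac\eta\beta\sum_{i\in I_t^+}o_i\frac{x_ix_i^\top}{s_i^2},\qquad g_t=\eta\sum_{i\in I_t^+}(y_i-\hat\mu_i)\frac{x_i}{s_i}.\tag{3}$$

**Algorithm 1 (CAB-Window).** Set $q=\min\{1,(K\beta)^{2/3}(NT)^{-1/3}\}$, $\bar N=\lceil qN\rceil$ and $n=2qNT$. In round $t$:

1. Call the oracle on the weights $\hat\mu_t(\phi_t(i,a))$.
2. Draw a size in $\{\lfloor qN\rfloor,\lceil qN\rceil\}$ with mean $qN$, and a uniformly random set $I_t$ of that size.
3. Reassign each user in $I_t$ to a uniformly random arm, and play the resulting allocation.
4. Apply the window update.

#### 4.2.1 Regret analysis

**Theorem 1.** *For every link, including those with $\kappa_\mu=0$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R_T^\alpha=\tilde O\big(L_r((dKNT)^{2/3}+d^2KN)\big).$$

For concave links, optimism can replace forced exploration.

**Theorem 2.** *Suppose that $\mu$ is concave on $[-1,1]$. In each round, play the oracle's output for the weights $\mu(c_t+\beta s_t)$, evaluated at $\phi_t(i,a)$. Apply the window update with $I_t=[N]$, $\bar N=N$ and $n=NT$. Then*
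$$\mathbb E\mathcal R_T^\alpha=\tilde O\big(L_r(d^2\sqrt{NT}+d^3N)\big).$$

The proofs are in Appendix C.2.

### 4.3 Age-bonus algorithm

Suppose that $\kappa_\mu>0$, and put $\chi=L_\mu/\kappa_\mu$. Define
$$\omega_t(x)=\min\Big\{1,\frac1{2\chi Ns_t(x)^2}\Big\},$$
and call $x$ *stable* if $\omega_t(x)=1$. The next algorithm calls the oracle repeatedly within a round. It raises the weight of each user–arm pair for as long as the oracle ignores it.

**Algorithm 2 (CAB-Age).** Set $\gamma=\sqrt{KNT/(\chi d\lambda)}$ and $J=\lceil\gamma^2\rceil$. In round $t$:

1. Let $\hat w(i,a)=\mu(\phi_t(i,a)^\top\theta_t)$ if $\phi_t(i,a)$ is stable, and $\hat w(i,a)=1$ otherwise. Give every pair age $1$.
2. For $j=1,\dots,J$, call the oracle on $w^j=\min\{1,\hat w+\mathrm{age}/\gamma\}$ to obtain $\pi^j$. Reset the ages of the pairs used by $\pi^j$ to $1$, and increase all other ages by $1$.
3. Play $\pi^j$ for a uniformly random $j\in[J]$.
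4. Apply (2) with $G_t=\sum_i\omega_ix_ix_i^\top$ and $g_t=\kappa_\mu^{-1}\sum_i\omega_i(y_i-\mu(x_i^\top\theta_t))x_i$.

#### 4.3.1 Regret analysis

**Theorem 3.** *Algorithm 2 satisfies*
$$\mathbb E\mathcal R_T^\alpha\le L_r\big(3\sqrt{\chi d\lambda KNT}+4\chi d\lambda N\big).$$

The proof is in Appendix C.3.

### 4.4 Lower bound

For $\kappa\in[0,1/4]$, consider the link
$$\mu_\kappa(z)=\tfrac12+\max\{z/4,\ \kappa z\}.$$
It has $\kappa_\mu=\kappa$ and $L_\mu=1$. We read $1/0$ as $\infty$.

**Theorem 4.** *Let $NT$ exceed a universal constant. Put $\ell=\lceil\log(NT)\rceil$ and $\bar K=\min\{K,1/\kappa\}$. Suppose that*
$$N^2\le T,\qquad2\le K\le\sqrt{NT},\qquad d>\ell^6,\qquad\ell\le M\le\sqrt{NT}/\ell^8.$$
*For every $M$-bit learner, there is an instance with link $\mu_\kappa$, Bernoulli feedback, $r(x)=x$ on $[0,N]$, and i.i.d. users from a known distribution, on which*
$$\mathbb E\mathcal R_T\ge\ell^{-8}\min\bigg\{\sqrt{\frac{\bar KNT}{\kappa M}},\ \frac{(\bar K NT)^{2/3}}{M^{1/3}}\bigg\}.$$

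The proof is in Appendix D. Offline optimization is trivial on these instances, so the upper bounds apply to them with $\alpha=1$.

**Corollary 5.** *Under the conditions of Theorem 4, suppose also that $K\le1/\kappa$ and $Cd^2\log(dNT)\le M\le\mathrm{poly}(d,\ell)$, where $C$ is a universal constant. Consider links with slopes in $[\kappa,1]$ and functions $r$ with $L_r=1$. The minimax regret of $M$-bit learners is*
$$\min\big\{\sqrt{KNT/\kappa},\ (KNT)^{2/3}\big\}$$
*up to a factor $\mathrm{poly}(d,\ell)$.*

*Proof.* Use Theorems 1, 3 and 4 with an exact oracle. The conditions give $KN\le(KNT)^{2/3}$. If the first term of the minimum is the smaller one, then $1/\kappa\le(KNT)^{1/3}$. In that case $N/\kappa\le KT$, so $N/\kappa\le\sqrt{KNT/\kappa}$. Thus the additive terms are absorbed. ∎

Theorem 4 has two further consequences.

- For two arms and polylogarithmic $d$, regret $\tilde O(\sqrt{NT})$ requires $\tilde\Omega(\min\{1/\kappa,\sqrt{NT}\})$ bits.
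- For $K\ge1/\kappa$, one-pass regret is at least $\kappa^{-1}\sqrt{NT}/\mathrm{poly}(d,\ell)$. This is the dependence on $\kappa$ in the bound for CAB-UCB.

## 5 Conclusions

We determined the one-pass regret of generalized linear bandits and CAB, up to factors in the dimension and logarithms. With few arms, the price of a small slope is $\kappa_\mu^{-1/2}$, and the regret never exceeds order $T^{2/3}$. Unlimited memory removes this price.

The optimal dependence on $d$ remains open, as does the tightness of Theorem 4 for intermediate $M$. We also do not know whether a polynomial-time learner that stores its whole history can beat $T^{2/3}$ when $\kappa_\mu=0$.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
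- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. NeurIPS, 2023.
- I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Online learning of halfspaces with Massart noise. Preprint, 2024.
- L. Faury, M. Abeille, C. Calauzènes and O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- S. Filippi, O. Cappé, A. Garivier and C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.
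- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- R. Jézéquel, P. Gaillard and A. Rudi. Efficient improper learning for online logistic regression. COLT, 2020.
- K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: online computation and hashing. NeurIPS, 2017.
- S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
- T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
- OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.
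- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- Y. Shibukawa, K. Tanaka, Y. Saito and S. Ito. Combinatorial allocation bandits with nonlinear arm utility. arXiv:2603.07005, 2026.
- K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI, 2021.
- J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. STOC, 2008.
- Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. Preprint, 2020.
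- Y.-J. Zhang, S.-A. Xu, P. Zhao and M. Sugiyama. Generalized linear bandits: almost optimal regret with one-pass update. NeurIPS, 2025.

## A Notations

| Symbol | Meaning |
|---|---|
| $N,K,T,d$ | numbers of users, arms, rounds and dimensions |
| $\kappa_\mu,L_\mu$ | lower and upper bounds on the slope of $\mu$ |
| $M$ | bits kept between rounds |
| $H,\lambda$ | $2L_\mu NT$ and $3\log H$ |
| $\Phi_t$ | the potential $(\theta_t-\theta^*)^\top V_t(\theta_t-\theta^*)$ |
| $\nu_t$ | $\operatorname{tr}(V_t^{-1}G_t)$ |

## B Related work

**Generalized linear bandits.** One-pass algorithms with a factor $1/\kappa_\mu$ go back to Jun et al. (2017). For canonical self-concordant families, Zhang et al. (2025) move $\kappa_\mu$ to a lower-order term. For the logistic model with $N=1$, combining Jézéquel et al. (2020) with Foster and Rakhlin (2020) gives one-pass $\sqrt{KT}$ regret without $\kappa_\mu$. Hence Theorem 4 has no analogue for that model.

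**Online estimation.** Update (2) is the online Newton step of Hazan et al. (2007), and the residual direction is that of GLMtron (Kakade et al., 2011). Shrinking an ellipsoid slowly enough to retain the target is familiar from shallow-cut methods and from Lattimore and György (2023). Reweighted residuals also appear in learning noisy halfspaces (Diakonikolas et al., 2024). We are not aware of an earlier use of the window rule (3).

**Exploration from predictions.** Lemma 8 below plays the role of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Qin and Zhang (2026) treat combinatorial actions with linear rewards and an exact oracle. Simulating optimistic plays within one context follows Xu and Zeevi (2020). Treating large widths separately to obtain an additive term in $N$ follows Takemura et al. (2021).

**Memory lower bounds.** Known bounds for linear prediction and feasibility concern memory up to about $d^2$ (Dagan et al., 2019; Sharan et al., 2019; Blanchard, 2024; OpenAI, 2026). Theorem 4 requires memory that grows with the horizon. Our instance is inspired by Diakonikolas et al. (2023), who prove a $1/p^2$ statistical query bound for noisy Gaussian halfspaces of mass $p$. Treating memory states as messages between blocks is standard (Braverman et al., 2016; Dagan and Shamir, 2018).

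## C Details of Sections 4.1–4.3

### C.1 Technical lemma

**Lemma 6.** *Suppose that $\nu_t\le1$ and $\|G_t\|\le H^2$ for all $t$. Then $\|V_t\|\le H^3$, $\sum_t\nu_t\le2d\lambda$, and*
$$\Phi_{t+1}\le\Phi_t+\|\theta^*-\theta_t\|_{G_t}^2-2g_t^\top(\theta^*-\theta_t)+\|g_t\|_{V_t^{-1}}^2+\frac1T.\tag{4}$$

*Proof.* Since $T\le H/2$, we have $\|V_t\|\le1+T(H^2+1)\le H^3$. Also,
$$\det V_{t+1}\ge(1+\nu_t)\det V_t\ge e^{\nu_t/2}\det V_t.$$
Hence $\sum_t\nu_t\le2\log\det V_{T+1}\le2d\lambda$.

Projection onto $\Theta$ does not increase the $V'$-distance to $\theta^*$. Expanding $\|\theta_t-\theta^*+V'^{-1}g_t\|_{V'}^2$ and using $V'\succeq V_t$ gives the first four terms of (4). Rounding adds at most $4H^{-6}H^3+4H^{-6}\le1/T$. ∎

### C.2 Details of Section 4.2

Write $\Delta_t(x)=\mu(x^\top\theta^*)-\hat\mu_t(x)$.

**Lemma 7.** *With probability at least $1-1/(2NT)$, the window update has the following property. If $\sum_t|I_t|\le n$, then $\Phi_t\le\beta^2$ for all $t$, and*
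$$\sum_{t}\sum_{i\in I_t}\big(|\Delta_t(x_t(i))|+o_t(x_t(i))\big)\le\frac{3\beta^2}{\eta}.$$

*Proof.* We have $\nu_t=(\eta/\beta)\sum_{i\in I_t^+}o_i\le1$ and $\|G_t\|\le\nu_tH^2$. Thus Lemma 6 applies, and
$$\eta\sum_t\sum_{i\in I_t^+}o_i\le2\beta d\lambda=\beta^2/16.\tag{5}$$

For $i\in I_t^+$, put $\zeta_i=x_i^\top(\theta^*-\theta_t)/s_i$ and $\xi_i=y_i-\mu(x_i^\top\theta^*)$. The Cauchy–Schwarz inequality gives $|\zeta_i|\le\sqrt{\Phi_t}$. Inequality (4) becomes
$$\Phi_{t+1}\le\Phi_t+\eta\sum_{i\in I_t^+}\Big(\frac{o_i\zeta_i^2}\beta-2\Delta_i\zeta_i-2\xi_i\zeta_i\Big)+\|g_t\|_{V_t^{-1}}^2+\frac1T.\tag{6}$$

First, we show that
$$\frac{o_i\zeta_i^2}{\beta}-2\Delta_i\zeta_i\le4o_i-|\Delta_i|\qquad\text{whenever }|\zeta_i|\le\beta.\tag{7}$$
If $|\zeta_i|\ge1$, the true index lies outside the open window $(c_i-s_i,c_i+s_i)$. Monotonicity then gives $\Delta_i\zeta_i=|\Delta_i||\zeta_i|$ and $|\Delta_i|\ge o_i$. The left side is therefore at most $(o_i-2|\Delta_i|)|\zeta_i|\le-|\Delta_i|$. If $|\zeta_i|<1$, then $|\Delta_i|\le o_i$, and the left side is at most $3o_i\le4o_i-|\Delta_i|$.

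Second, we control the noise. A sum of $k$ independent centered Hilbert space vectors of norm at most one has squared norm greater than $2k\lambda$ with probability at most $2e^{-\lambda}$ (Pinelis, 1994). We apply this conditionally in each round to the vectors $\xi_ix_i/s_i$ in the $V_t^{-1}$-norm. Outside an event of probability $2Te^{-\lambda}$, every round satisfies
$$\|g_t\|_{V_t^{-1}}^2\le2\eta^2\Big(\sum_{i\in I_t^+}|\Delta_i|\Big)^2+4\eta^2\lambda|I_t|\le\frac\eta2\sum_{i\in I_t^+}|\Delta_i|+4\eta^2\lambda|I_t|.\tag{8}$$
The second step uses $\eta\bar N\le1/4$.

The terms $-\xi_i\zeta_i\mathbf 1\{|\zeta_i|\le\beta\}$, listed in order, are martingale differences bounded by $\beta$. By the maximal Azuma–Hoeffding inequality, all partial sums of at most $n$ terms are at most $\beta\sqrt{2n\lambda}$, except with probability $e^{-\lambda}$. The total failure probability is at most $(2T+1)H^{-3}\le1/(2NT)$.

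Third, we argue by induction outside these events. We have $\Phi_1\le1$. Suppose that $\Phi_1,\dots,\Phi_t\le\beta^2$. Summing (6) and using (5), (7) and (8) gives
$$\Phi_{t+1}+\frac\eta2\sum_{t'\le t}\sum_{i\in I_{t'}^+}|\Delta_i|\le2+\frac{\beta^2}4+4\eta^2n\lambda+2\eta\beta\sqrt{2n\lambda}.$$
By the choice of $\eta$, the right side is at most $2+\beta^2(\frac14+\frac1{16}+\frac{\sqrt2}4)\le\beta^2$. This closes the induction. It also bounds the sum of the $|\Delta_i|$ over the sets $I_t^+$ by $2\beta^2/\eta$.

Finally, a sample with $s_i<1/H$ has $|\Delta_i|+o_i\le(\beta+2)L_\mu/H$. Such samples contribute at most $\beta$ in total. Adding (5) proves the claim. ∎

**Proof of Theorem 1.** If $q=1$, then $(K\beta NT)^{2/3}\ge NT$, and the trivial bound $L_rNT$ suffices. Assume $q<1$, so that $(K\beta)^2<NT$ and $qNT\ge3\lambda$.

The count $\sum_t|I_t|$ is a sum of independent Bernoulli variables with mean $qNT$. It exceeds $n$ with probability at most $e^{-qNT/3}\le1/(2NT)$. By Lemma 7, the expected sum of absolute errors on explored pairs is at most $3\beta^2/\eta+1$.

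Each pair is explored with conditional probability $q/K$. Therefore,
$$\mathbb E\sum_{t,i,a}|\Delta_t(\phi_t(i,a))|\le\frac Kq\Big(\frac{3\beta^2}\eta+1\Big).$$
Apply (1) once to the optimal allocation and once to the oracle's output. Each reassignment costs at most $L_r$, so
$$\frac{\mathbb E\mathcal R_T^\alpha}{L_r}\le qNT+\frac{2K}q\Big(\frac{3\beta^2}\eta+1\Big)=O\Big(qNT+K\beta\sqrt{\frac{\lambda NT}q}+K\beta^2N+\frac{K\beta^2}q\Big).$$
Since $\beta^2\le KNT$, the last term is at most $(K\beta NT)^{2/3}$. Substituting $q$ gives $O(\sqrt\lambda(K\beta NT)^{2/3}+K\beta^2N)$. ∎

**Proof of Theorem 2.** Let $\bar w_t$ denote the weights given to the oracle. If $\Phi_t\le\beta^2$, then $\bar w_t\ge w_t^*$. By monotonicity and (1), the conditional expected regret of such a round is at most $L_r$ times the expected sum of $|\bar w_t-w_t^*|$ over the played pairs.

The extended link is concave on $[-1,\infty)$, and $c_t\ge-1$. Hence
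$$\mu(c_t+\beta s_t)-\mu(c_t)\le\beta\big(\mu(c_t+s_t)-\mu(c_t)\big)\le2\beta o_t.$$
Since $|\mu(c_t)-\hat\mu_t|\le o_t$, we obtain $|\bar w_t-w_t^*|\le(2\beta+1)o_t+|\Delta_t|$.

The failure event of Lemma 7 contributes $O(L_r)$. Thus
$$\mathbb E\mathcal R_T^\alpha=O(L_r\beta^3/\eta)=O\big(L_r(\beta^2\sqrt{\lambda NT}+\beta^3N)\big).\qquad∎$$

### C.3 Details of Section 4.3

**Lemma 8.** *Let $\hat w,w^*\in[0,1]^{N\times K}$ and $D=w^*-\hat w$. The allocation $\pi$ produced by steps 2 and 3 of Algorithm 2 satisfies*
$$\alpha\max_{\pi'}f(\pi';w^*)-\mathbb Ef(\pi;w^*)\le L_r\bigg(\frac{(K+\frac12)N}\gamma+\mathbb E\sum_i\Big[\frac\gamma2D(i,\pi(i))_+^2+\big(-D(i,\pi(i))\big)_+\Big]\bigg).$$

*Proof.* Let $\pi^*$ be optimal for $w^*$. Let $n(i,a)$ count the allocations $\pi^j$ that use $(i,a)$. The ages of this pair form at most $n(i,a)+1$ runs of the form $1,2,3,\dots$. Hence
$$\sum_{j}(w^*-w^j)(i,a)_+\le(n(i,a)+1)\sum_{k\ge1}\Big(D(i,a)-\frac k\gamma\Big)_+\le(n(i,a)+1)\frac\gamma2D(i,a)_+^2.$$
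Summing over the pairs of $\pi^*$ and using (1) gives
$$f(\pi^*;w^*)-\frac1J\sum_jf(\pi^*;w^j)\le L_r\Big(\frac{\gamma N}{2J}+\frac\gamma2\sum_{i,a}\frac{n(i,a)}JD(i,a)_+^2\Big).$$

For each pair, the ages at the calls that use it sum to at most $J$. Thus (1) also gives
$$\frac1J\sum_j\big(f(\pi^j;w^j)-f(\pi^j;w^*)\big)\le L_r\Big(\frac{KN}\gamma+\sum_{i,a}\frac{n(i,a)}J(-D(i,a))_+\Big).$$
The oracle guarantees $\mathbb Ef(\pi^j;w^j)\ge\alpha\mathbb Ef(\pi^*;w^j)$. Combining these inequalities with $J\ge\gamma^2$ proves the lemma. ∎

**Proof of Theorem 3.** Here $\nu_t=\sum_i\omega_is_i^2\le1/(2\chi)$ and $\|G_t\|\le N$, so Lemma 6 applies. Each played unstable pair contributes $1/(2\chi N)$ to $\nu_t$. At most $4\chi d\lambda N$ such pairs are therefore played.

Put $z_i=x_i^\top(\theta^*-\theta_t)$ and $\Delta_i=\mu(x_i^\top\theta^*)-\mu(x_i^\top\theta_t)$. The slope bounds give $\Delta_iz_i\ge\kappa_\mu z_i^2$ and $\Delta_iz_i\ge\Delta_i^2/L_\mu$.

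Condition on everything before the feedback of round $t$. The second and third terms on the right of (4) have total mean
$$\sum_i\omega_i\Big(z_i^2-\frac{2\Delta_iz_i}{\kappa_\mu}\Big)\le-\frac1{\kappa_\mu L_\mu}\sum_i\omega_i\Delta_i^2.$$
Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E\|g_t\|_{V_t^{-1}}^2\le\frac{\nu_t}{\kappa_\mu^2}\Big(\sum_i\omega_i\Delta_i^2+\frac14\Big)\le\frac1{2\kappa_\mu L_\mu}\sum_i\omega_i\Delta_i^2+\frac{\nu_t}{4\kappa_\mu^2}.$$
Summing (4) and using $\kappa_\mu\le1/2$, we obtain
$$\mathbb E\sum_{t,i}\omega_i\Delta_i^2\le2\kappa_\mu L_\mu\Big(2+\frac{d\lambda}{2\kappa_\mu^2}\Big)\le2\chi d\lambda.$$

In Lemma 8, the term in square brackets is at most $\gamma\Delta_i^2/2+1/(2\gamma)$ for a stable pair. It is at most $1$ for an unstable pair, because then $D\le0$. Therefore,
$$\mathbb E\mathcal R_T^\alpha\le L_r\Big(\frac{2KNT}\gamma+\gamma\chi d\lambda+4\chi d\lambda N\Big).$$
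Substituting $\gamma$ completes the proof. ∎

## D Details of Section 4.4

Throughout this appendix, $NT$ is sufficiently large. Every $o(1)$ tends to zero as $NT\to\infty$, uniformly over the parameters allowed in Theorem 4.

### D.1 Construction of the instance

**Parameters.** Let $K_0=\lfloor\bar K\rfloor-1\ge\bar K/3$ and $n=K_0NT$. Define
$$p_0=\max\{\kappa,(nM)^{-1/3}\},\qquad p=\frac{p_0}{\ell^2},\qquad\tau=\sqrt{2\log(1/p)},$$
$$\epsilon=\frac{\ell^{-4}}{\sqrt{p_0^3nM}},\qquad h=\epsilon\sqrt\ell.$$
The assumptions give $N^3\le n\le e^{3\ell/2}$, $K_0^3\le n$ and $nM\le e^{2\ell}$. Consequently,
$$1\le\tau^2\le2\ell,\qquad\epsilon\le\ell^{-4},\qquad K_0p_0\le1,\qquad np_0^2\ge\ell^{16/3},\qquad p_0nM\ge N^2.\tag{9}$$

**Features.** Let $d_0=\ell^6$, and pad all vectors with zeros to dimension $d$. Draw $v$ uniformly from $\{\pm1\}^{d_0}$ and set $\theta^*=2\epsilon(v,-\tau)$. This vector lies in $\Theta$.

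Each user has $K_0$ *risky* arms. The $n$ risky pairs over the whole horizon have features $(u_j,1)/2$, where $u_1,\dots,u_n$ are independent $\mathcal N(0,I/d_0)$ vectors. If $\|u_j\|^2>3$, we use $0$ in place of $u_j$ in the feature. This will not occur on the event considered below. All other arms are *safe* and have feature $(0,-1/(4\tau^2))$.

Put $Z_j=u_j^\top v$. Risky pair $j$ has index $\epsilon(Z_j-\tau)$, and a safe arm has index $\epsilon/(2\tau)$. We use three terms:

- A risky pair $j$ is a *hit* if $Z_j\ge\tau$.
- A user is *good* if one of its risky pairs has $Z_j\ge\tau+1/\tau$.
- A *pull* is an assignment of a user to a risky arm.

Since $r$ is linear, the regret is a sum of nonnegative terms, one for each user. With $\delta=\epsilon/(8\tau)$, the following holds.

> **(Gap)** Pulling a non-hit costs at least $\delta$. Assigning a good user to anything other than a hit also costs at least $\delta$.

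Write the mean of risky pair $j$ as $(1+b_j(v))/2$. If $|Z_j|\le2\sqrt\ell$, then
$$|b_j(v)|\le h\big(\mathbf 1\{Z_j\ge\tau\}+8p_0\big).\tag{10}$$

**Typical instances.** Let $n_0=np/\ell$. Each of the following events has probability $1-o(1)$.

- **E1.** $|u_j^\top u_{j'}-\mathbf 1\{j=j'\}|\le\ell^{-2}$ for all $j,j'$.
- **E2.** $|Z_j|\le2\sqrt\ell$ for all $j$.
- **E3.** At least $n_0$ of the $NT$ users are good.

For E1, Bernstein's inequality bounds each failure probability by $2e^{-cd_0\ell^{-4}}=2e^{-c\ell^2}$, and there are at most $e^{3\ell}$ pairs. Here and below, $c>0$ denotes a universal constant.

Given $v$, the $Z_j$ are independent standard normal variables. Hence E2 fails with probability at most $2ne^{-2\ell}$. Moreover, $cp/\tau\le\mathbb P(Z_j\ge\tau+1/\tau)\le p$. Since $K_0p\le1$, the number of good users is binomial with mean at least $cnp/(2\tau)\ge2n_0$. By (9), $n_0\to\infty$, and E3 follows from Chebyshev's inequality.

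**Blocks.** Set
$$m=\max\{N,\lceil1/p\rceil\},\qquad A=\lceil2\ell mp\rceil,\qquad B=\lfloor n_0/m\rfloor.$$
By (9), $n_0\ge2/p$ and $n_0\ge\sqrt n/\ell^3\ge N$. Therefore,
$$n_0/2\le Bm\le n_0,\qquad2\ell\le A\le3mp_0/\ell\le m/2.\tag{11}$$
Also $mp_0\le Np_0+2\ell^2$. The last inequality in (9) then gives
$$hmp_0\le\ell^{-7/2}+2\ell^{-3/2}.\tag{12}$$

Split the rounds into consecutive blocks. A block ends after the first round in which it has accumulated at least $m$ pulls, or after round $T$. Any later blocks are empty. Each block has fewer than $2m$ pulls. Call a block *rich* if at least $A$ of its pulls are hits.

### D.2 Useful lemmas

**Lemma 9.** *Fix vectors $u_j$ satisfying E1. For any $k\le\ell$ distinct pairs, the probability over $v$ that all are hits is at most $(ep)^k$. Any fixed set of at most $2m$ pairs contains $A$ or more hits with probability at most $e^{-2\ell}$.*

*Proof.* The sum of the $k$ vectors has squared norm at most $k(1+k\ell^{-2})$. If all are hits, its inner product with $v$ is at least $k\tau$. Hoeffding's inequality bounds the probability by
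$$\exp\Big(-\frac{k\tau^2}2(1-k\ell^{-2})\Big)\le(ep)^k,$$
where we used $\tau^2\le2\ell$.

Let $X$ count the hits in the fixed set. Markov's inequality for $\binom X\ell$ gives
$$\mathbb P(X\ge A)\le\frac{\binom{2m}\ell(ep)^\ell}{\binom A\ell}\le\Big(\frac{4emp}A\Big)^\ell\le\Big(\frac{2e}\ell\Big)^\ell\le e^{-2\ell}.\qquad∎$$

The next lemma is a standard selection bound in the spirit of Russo and Zou (2016).

**Lemma 10.** *Let $Y$ be a random vector in a finite-dimensional Hilbert space, with $\mathbb Ee^{\langle\varphi,Y\rangle}\le e^{\sigma^2\|\varphi\|^2/2}$ for every $\varphi$. If $W$ takes values in a finite set $\mathcal W$, then*
$$\mathbb E\big\|\mathbb E[Y\mid W]\big\|^2\le2\sigma^2\log|\mathcal W|.$$

*Proof.* Let $Y_w=\mathbb E[Y\mid W=w]$. Jensen's inequality gives $\mathbb P(W=w)e^{\langle\varphi,Y_w\rangle}\le e^{\sigma^2\|\varphi\|^2/2}$. Taking $\varphi=Y_w/\sigma^2$ yields $\|Y_w\|^2\le2\sigma^2\log(1/\mathbb P(W=w))$. Average over $w$. ∎

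**Lemma 11.** *Fix the learner's seed and vectors $u_j$ satisfying E1. Over $v$ and the feedback, the probability that E2 holds and one of the first $B$ blocks is rich is $o(1)$.*

*Proof.* We compare two auxiliary environments. Safe arms have their true law in both.

- Under $\mathbb P_0$, every pull returns a fair coin. The whole run is then independent of $v$.
- Under $\tilde{\mathbb P}_v$, a pull of pair $j$ has bias $b_j(v)$, with two exceptions. Its bias is zero if $|Z_j|>2\sqrt\ell$, or if $A$ hits have already been pulled in the current block. Pulls within a round are ordered by user.

For $v$ satisfying E2, the true law and $\tilde{\mathbb P}_v$ agree until some block becomes rich. It therefore suffices to work with $\tilde{\mathbb P}_v$.

Let $W_k$ consist of the last round of block $k$ and the memory state after that round. It takes at most $T2^M\le e^{2M}$ values. Let $C_k(v)$ indicate that block $k$ is rich. In both environments, the law of block $k$ given the past depends only on $W_{k-1}$. In the first three steps, we condition on $W_{k-1}$ and drop the index $k$.

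*Step 1: the likelihood ratio of a block is bounded.* Number the pulls of the block $1,2,\dots$. Let $\varsigma_j\in\{\pm1\}$ be the outcome of pull $j$, and let $\tilde b_j(v)$ be its bias under $\tilde{\mathbb P}_v$. After $j$ pulls, the likelihood ratio against $\mathbb P_0$ is
$$\Lambda_j(v)=\prod_{j'\le j}\big(1+\varsigma_{j'}\tilde b_{j'}(v)\big).$$
By (10), (11) and (12),
$$\sum_j|\tilde b_j(v)|\le h(A+16mp_0)\le17hmp_0\le\tfrac12.$$
Hence $\Lambda_j(v)\in[1/2,2]$ for all $j$ and $v$. Write $\Lambda$ for the final value.

*Step 2: the memory state retains little of it.* Regard functions of $v$ as vectors, with $\langle\varphi,\psi\rangle=\mathbb E_v[\varphi(v)\psi(v)]$. Then
$$\Lambda-1=\sum_j\varsigma_j\psi_j,\qquad\psi_j=\Lambda_{j-1}\tilde b_j.$$
Under $\mathbb P_0$, the vector $\psi_j$ is determined before the fair sign $\varsigma_j$ is drawn.

Distinct pulls use distinct pairs. Lemma 9, inequality (10) and $ep\le p_0$ therefore give, on every trajectory,
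$$\|\psi_j\|^2\le4h^2(2p_0+128p_0^2),\qquad|\langle\psi_j,\psi_{j'}\rangle|\le4h^2\cdot81p_0^2\quad(j\ne j').$$
There are fewer than $2m$ pulls, and $mp_0\ge1$. Thus every absolute row sum of the Gram matrix of the $\psi_j$ is at most
$$\sigma^2:=1200h^2mp_0^2.$$
It follows that $\sum_j\langle\varphi,\psi_j\rangle^2\le\sigma^2\|\varphi\|^2$ for every $\varphi$, on every trajectory.

Since $\cosh z\le e^{z^2/2}$, the process
$$\exp\sum_{j'\le j}\Big(\varsigma_{j'}\langle\varphi,\psi_{j'}\rangle-\tfrac12\langle\varphi,\psi_{j'}\rangle^2\Big)$$
is a supermartingale under $\mathbb P_0$. Consequently, $\mathbb E_0e^{\langle\varphi,\Lambda-1\rangle}\le e^{\sigma^2\|\varphi\|^2/2}$. Lemma 10 yields
$$\mathbb E_v\mathbb E_0\big(\mathbb E_0[\Lambda(v)\mid W]-1\big)^2\le4\sigma^2M.\tag{13}$$

*Step 3: adding the richness indicator.* For fixed $v$, the likelihood ratio of $(W,C(v))$ is $\bar\Lambda=\mathbb E_0[\Lambda(v)\mid W,C(v)]$. It lies in $[1/2,2]$ and has mean one. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the KL divergence from the $\mathbb P_0$-law of $(W,C(v))$ to its $\tilde{\mathbb P}_v$-law satisfies
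$$\mathbb E_0[-\log\bar\Lambda]\le\mathbb E_0(\bar\Lambda-1)^2.$$

Given $W$, the variable $\bar\Lambda$ takes at most two values, which differ by at most $3/2$. Its conditional variance is therefore at most $3\mathbb P_0(C(v)=1\mid W)$. Under $\mathbb P_0$, the set of pulled pairs is independent of $v$, so Lemma 9 gives $\mathbb E_v\mathbb P_0(C(v)=1)\le e^{-2\ell}$. Together with (13), this bounds the average divergence by $4\sigma^2M+3e^{-2\ell}$.

*Step 4: summing over blocks.* Let $\mathrm{KL}_v$ be the corresponding divergence for the sequence $(W_k,C_k(v))_{k\le B}$. In the chain rule, each $W_{k-1}$ is drawn under $\mathbb P_0$ and is therefore independent of $v$. Step 3 then applies to every term, and
$$\mathbb E_v\mathrm{KL}_v\le4800h^2p_0^2n_0M+3Be^{-2\ell}=4800\,\ell^{-10}+3Be^{-2\ell}=o(1).$$
Here we used $B\le n\le e^{3\ell/2}$. By the Pinsker and Jensen inequalities,
$$\mathbb E_v\tilde{\mathbb P}_v(\text{one of the first }B\text{ blocks is rich})\le Be^{-2\ell}+\sqrt{\mathbb E_v\mathrm{KL}_v/2}=o(1).\qquad∎$$

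### D.3 Proof of Theorem 4

By Lemma 11, with probability $1-o(1)$, events E1–E3 hold and none of the first $B$ blocks is rich. On this event, there are two cases.

- Each of the first $B$ blocks has at least $m$ pulls. By (11), at least $B(m-A)\ge n_0/4$ pulls are non-hits.
- The horizon ends within the first $B$ blocks. Then at most $BA\le n_0/2$ hits are ever pulled. By E3, at least $n_0/2$ good users are not assigned to a hit.

In both cases, (Gap) gives
$$\mathcal R_T\ge\frac{\delta n_0}4=\frac1{32\tau\ell^7}\sqrt{\frac n{p_0M}}=\frac1{32\tau\ell^7}\min\bigg\{\sqrt{\frac n{\kappa M}},\ \frac{n^{2/3}}{M^{1/3}}\bigg\}.$$
The regret is always nonnegative, $\tau\le\sqrt{2\ell}$, and $n\ge\bar KNT/3$. For large $\ell$, the claimed bound therefore holds on average over $v$, and hence for some fixed $v$. The feature distribution does not depend on $v$. ∎

**Remark 12 (self-concordance alone does not help).** The case $\kappa=0$ of Theorem 4 also holds for the smooth link
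$$\mu(z)=\frac12+\frac1{4R}\log\big(1+e^{R(z-z_0)}\big),\qquad R=\ell^6,\quad z_0=\frac\epsilon{4\tau},$$
which satisfies $|\ddot\mu|\le R\dot\mu$. The proof uses the link only through (10) and (Gap). For $\kappa=0$ we have $\epsilon=\ell^{-4}$, so $0\le2\mu(0)-1\le e^{-Rz_0}\le8hp_0$. Together with $\dot\mu\le1/4$, this gives (10). Also, $\mu(2z_0)-\mu(0)=z_0/4$, and convexity gives $\mu(4z_0)-\mu(2z_0)\ge z_0/4$. Thus (Gap) holds with $\delta/2$ in place of $\delta$, which does not change the conclusion.
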